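\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,parskip}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Finite switching in mean-field games with multi-dimensional singular controls and order-dependent jump costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
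\maketitle

\begin{abstract}
We study how the components of a multi-dimensional singular control take turns in equilibrium when the order in which they are used affects the reward. We work in the mean-field games of parametrisations of Denkert and Horst, under additional smoothness, boundedness and coercivity conditions. The effect of the order is measured by a curvature. We prove that in every equilibrium two components alternate only finitely often on the set where their curvature is at least $\theta>0$. The number of alternations has mean at most $1+C/\theta$ and a finite exponential moment. No convexity, ellipticity or commutativity is required. Two examples show that the rate $1/\theta$ and the exponential tail are optimal. The first is a noise-free tracking game with horizon $T$ and curvature $\kappa\downarrow0$. If its players are crowd-neutral or crowd-averse, every equilibrium has asymptotically $9T/(16\kappa)$ alternations, organised along an explicit pentagonal cycle, and the controls jump repeatedly although there are no fixed costs. Under crowd aversion all equilibria are randomised for small $\kappa$. In the second example, Brownian noise gives the number of alternations a tail that is at least geometric.
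\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} with singular controls describe large populations of agents who take irreversible decisions at unrestricted speed. General existence results go back to Fu and Horst \cite{FH} and Fu \cite{Fu}. Denkert and Horst \cite{DH} treat non-decreasing controls $\xi=(\xi^1,\dots,\xi^l)$ whose impact and cost both depend on the state. Given a measure flow $\mu$, their representative player formally maximises
\[
\E\Big[g(\mu_T,X_T,\xi_T)+\int_0^Tf(t,\mu_t,X_t,\xi_t)\,dt-\int_0^Tc(t,X_t,\xi_t)\,d\xi_t\Big]
\]
subject to
\[
dX_t=b(t,\mu_t,X_t,\xi_t)\,dt+\sigma(t,\mu_t,X_t,\xi_t)\,dW_t+\gamma(t,X_t,\xi_t)\,d\xi_t,
\]
and $\mu$ is an equilibrium if it is the law of an optimal pair $(X,\xi)$.

For $l\ge2$ the cost of a jump depends on the order in which its components are executed. Spending a small amount $\delta$ of component $i$ before the same amount of component $j$, rather than after it, saves $\kappa_{ij}\delta^2+o(\delta^2)$, where
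\begin{equation}\label{eq:kappa}
\kappa_{ij}\coloneqq\mathcal V_jc_i-\mathcal V_ic_j,\qquad \mathcal V_k\coloneqq\gamma_k\cdot\nabla_x+\partial_{\xi^k}.
\end{equation}
We call $\kappa_{ij}$ the \emph{curvature} of the jump cost. This dependence on the order is why \cite{DHc,DH} charge each jump the cost of its cheapest interpolation. It also motivates the MFGs of \emph{parametrisations} of \cite{DH}, in which the players choose the interpolation themselves. Equilibria are obtained there by compactness, which says nothing about their shape.

We ask what curvature does to an equilibrium. \emph{If the order matters, how often does a player switch between the components of her control?} One might expect infinitely many switches. There is no switching cost, the payoff from ordering invites chattering in the spirit of \cite{Alv}, and controls that respond to Brownian noise typically act on Cantor-like sets of times. We show that, for smooth data, non-zero curvature has the opposite effect.

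Our first result (Theorem~\ref{thm:main}) holds under the existence assumptions of \cite{DH} and the smoothness, boundedness and coercivity conditions of Assumption~\ref{ass:D}. In every equilibrium, the number of alternations of two components on the set where their curvature is at least $\theta$ has mean at most $1+C/\theta$ and an exponential tail. The result covers non-commuting impact fields, for which the curvature involves an adjoint process. If the impact is path-independent and all curvatures are bounded away from zero, an equilibrium control is a finite concatenation of one-dimensional controls. In particular, only finitely many of its jumps involve more than one component (Corollary~\ref{cor:main}).

The proof perturbs the control by a process that runs around a square of side $\delta$ and advances by one side each time the control alternates. The perturbation is adapted, and it can be both added and subtracted. Each lap earns an amount of order $\theta\delta^2$. The main estimate is that all other second-order effects add up to $O(\delta^2)$, however many laps are run.

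Our second result (Theorem~\ref{thm:track}) identifies the fine structure of the equilibria in a noise-free tracking game, and shows that the rate $1/\theta$ is attained. Suppose that the players are crowd-neutral or crowd-averse. Without curvature they use two components simultaneously and at constant speed. An arbitrarily small curvature $\kappa$ replaces this behaviour by a cycle of period $32\kappa/9$ that contains jumps of size $8\kappa/3$, to leading order. Curvature thus acts like a fixed cost. Crowd-averse players must then randomise, whereas a moderate preference for the crowd supports an equilibrium in which the whole population jumps together.

Our third result (Theorem~\ref{thm:tail}) shows that the exponential tail is optimal as well. With Brownian noise and constant curvature there is in general no pathwise bound on the number of alternations.

Structural results for singular control mostly concern one-dimensional controls, as in the mean-field models of \cite{ACF,CDGL,CDF}, or convex and concave problems, as in \cite{CQ,DF,SS}. First-order maximum principles are available in greater generality \cite{BM,DM}. The closest precedents for our argument come from deterministic geometric control. Goh's condition \cite{Goh} states that the adjoint annihilates the bracket of two control fields along an optimal arc on which both controls are unconstrained. It is proved with small loops and an integration by parts \cite[Chapter~20]{AS}, and we borrow both devices. Agrachev and Gamkrelidze \cite{AG} give a second-order test for piecewise constant controls, which has been used to bound the number of switches in low-dimensional problems; see \cite{ASi,BBLS}. For deterministic impulsive systems, bracket conditions are proved in \cite{AMR}. They concern lines contained in the control cone and hence do not apply to monotone controls. In our setting no structure of the control is known beforehand, and a variation may not use knowledge of future switches. We are not aware of an earlier bound of this kind for stochastic singular control.

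Section~\ref{sec:game} recalls the game and states the results. Section~\ref{sec:var} computes the second variation of a parametrisation and derives the upper bound. Section~\ref{sec:sharp} analyses the two examples, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendix.

\textbf{Notation.} Components of controls and of their perturbations carry superscripts. We write $|\cdot|$ for the Euclidean norm, $\|\xi\|\coloneqq\sum_k|\xi^k|$, and $\langle m\rangle\coloneqq\int\|\xi\|\,m(dx,d\xi)$ for $m\in\mathcal P_2(\R^d\times\R^l)$. The columns of $\gamma$ are $\gamma_k$, the unit vectors of $\R^l$ are $e_k$, and $\one\coloneqq(1,1)$. For a process $H$ on $[0,1]$ we put $H^*\coloneqq\sup_u|H_u|$. Constants $C$ may change from line to line.

\section{The game and the main results}\label{sec:game}

\subsection{MFGs of parametrisations}

We recall the framework of \cite{DH}. Given a measure flow $\mu$, a \emph{parametrisation} is the law of a continuous process $(X,\xi,r)$ on $[0,1]$, with square-integrable supremum, that has the following properties. The control $\xi$ and the clock $r$ are non-decreasing, $\xi_0=0$, $r_0=0$, $r_1=T$, and
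\begin{equation}\label{eq:sde}
dX_u=b(r_u,\mu_{r_u},X_u,\xi_u)\,dr_u+\sigma(r_u,\mu_{r_u},X_u,\xi_u)\,dW_{r_u}+\gamma(r_u,X_u,\xi_u)\,d\xi_u,\qquad X_0=x_{0-}.
\end{equation}
Here $W$ is a Brownian motion in the filtration $(\mathcal F_t)$ generated by $W$ up to $t$ and by $(X,\xi,r)$ up to $r^{-1}_t\coloneqq\inf\{u:r_u>t\}\wedge1$. The control in real time is $\xi\circ r^{-1}$, and its jumps are executed on the intervals where $r$ is constant. The MFG of parametrisations reads
\begin{equation}\label{eq:mfg}
\begin{cases}
1.&\text{given $\mu$, maximise over all parametrisations the reward}\\
&J=\E\big[g(\mu_T,X_1,\xi_1)+\int_0^1f(r_u,\mu_{r_u},X_u,\xi_u)\,dr_u-\int_0^1c(r_u,X_u,\xi_u)\,d\xi_u\big],\\
2.&\text{require that $(X,\xi)\circ r^{-1}$ has law $\mu$ under the maximiser.}
\end{cases}
\end{equation}
The following three assumptions are those of \cite{DH}.

\begin{assumption}\label{ass:A}
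The coefficients $b,\sigma,\gamma$ are continuous in $t$ and uniformly Lipschitz in their other arguments, and $\gamma$ is bounded. For fixed $t$ and continuous non-decreasing $\zeta$, every component of a solution to $dy=\gamma(t,y,\zeta)\,d\zeta$ is monotone.
\end{assumption}

\begin{assumption}\label{ass:B}
The terminal value of such a solution depends on $\zeta$ only through its two endpoints.
\end{assumption}

\begin{assumption}\label{ass:C}
The functions $f,g$ are continuous, and $c$ is locally uniformly continuous and of linear growth. With $w\coloneqq1+\mathcal W_2^2(m,\delta_0)+|x|^2$, some $p>2$ and some $C_1,C_2,C_3>0$,
\[
|f|\le C_1(w+|\xi|^2),\qquad -C_2(w+|\xi|^p)\le g\le C_3(w-|\xi|^p).
\]
\end{assumption}

In the \emph{MFG with singular controls} of \cite{DH}, controls are c\`adl\`ag, the state solves a Marcus-type SDE, and each jump is charged the cost of its cheapest interpolation.

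\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{DH}}]\label{thm:DH}
Under Assumptions~\ref{ass:A} and~\ref{ass:C}, the game \eqref{eq:mfg} has an equilibrium. If Assumption~\ref{ass:B} holds too, the equilibria of the MFG with singular controls are exactly the laws of $(X,\xi)\circ r^{-1}$ under the equilibria of \eqref{eq:mfg}.
\end{theorem}

We add a smoothness condition and a differentiated form of the growth condition.

\begin{assumption}\label{ass:D}
The following holds for $\xi\in\R^l_+$.
\begin{enumerate}[label=(D\arabic*)]
\item The functions $b,\sigma,f,g$ are $C^2$ in $(x,\xi)$, and $\gamma,c$ are $C^3$ in $(t,x,\xi)$. For every $R$, the functions $b,\sigma,c$ and all these derivatives of order at least one are bounded on $\{\|\xi\|\le R,\ \langle m\rangle\le R\}$.
\item There is $L>0$ such that, for all $k$,
\[
|c|+|\nabla_{x,\xi}f|+|\nabla_xg|\le L(1+\|\xi\|+\langle m\rangle),\qquad \partial_{\xi^k}g\le L(1+\langle m\rangle)-\|\xi\|^{p-1}/L .
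\]
\end{enumerate}
\end{assumption}

Assumptions~\ref{ass:A}, \ref{ass:C} and~\ref{ass:D} are in force from now on. Assumption~\ref{ass:B} is used only where stated. By \emph{the data} we mean $T$, $p$, the dimensions and the bounds in Assumptions~\ref{ass:A} and~\ref{ass:D}. Condition (D2) serves only for the next lemma, which is proved in Appendix~\ref{app:fuel}.

\begin{lemma}\label{lem:fuel}
There is $R$, depending only on the data, such that $\|\xi_1\|\le R$ a.s.\ in every equilibrium.
\end{lemma}

\subsection{Curvature and alternations}\label{sec:curv}

Fix a flow with $\langle\mu_t\rangle\le R$ for all $t$, and a parametrisation with $\|\xi_1\|\le R$. We pass to the usual augmentation of $(\mathcal F_t)$. Since $\{r_u\le t\}=\{u\le r_t^{-1}\}$, each $r_u$ is a stopping time. The process $(X,\xi,r)$ is adapted to $\mathcal G_u\coloneqq\mathcal F_{r_u}$, and $M_u\coloneqq W_{r_u}$ is a continuous $(\mathcal G_u)$-martingale with covariation matrix $r_u\,\mathrm{Id}$.

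Let $\xi'$ be any bounded, continuous, non-decreasing, $(\mathcal G_u)$-adapted control with $\xi'_0=0$, and let $X'$ solve \eqref{eq:sde} with $\xi'$ and the same $r$ and $W$. The process $(X',\xi',r)$ stopped at $r_t^{-1}$ is $\mathcal F_t$-measurable, so its law is again a parametrisation. We denote its reward by $J(\xi')$.

We append the accumulated reward $Y\coloneqq\int f\,dr-\int c\,d\xi$ to the state. Then $Z\coloneqq(X,\xi,Y)$ satisfies
\[
dZ=B(r,Z)\,dr+\Sigma(r,Z)\,dM+\sum_kV_k(r,Z)\,d\xi^k,\qquad J(\xi)=\E[G(Z_1)],
\]
where $B=(b,0,f)$, $\Sigma=(\sigma,0,0)$, $V_k=(\gamma_k,e_k,-c_k)$ and $G(x,\xi,y)=g(\mu_T,x,\xi)+y$. Let $\partial$ denote the Jacobian in $(x,\xi,y)$, evaluated at $(r,Z)$. The linearised flow $\Phi$ and the adjoint row vector $P$ are given by
\begin{gather*}
d\Lambda\coloneqq\partial B\,dr+\sum_n\partial\Sigma_n\,dM^n+\sum_k\partial V_k\,d\xi^k,\qquad d\Phi=d\Lambda\,\Phi,\quad\Phi_0=\mathrm{Id},\\
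P_u\coloneqq\E[\partial G(Z_1)\Phi_1\mid\mathcal G_u]\,\Phi_u^{-1}.
\end{gather*}
The suprema of $\Phi$ and $\Phi^{-1}$ have all moments by Lemma~\ref{lem:gron} below. We take $P$ c\`adl\`ag.

\begin{definition}
The \emph{curvature} of the components $i\neq j$ along the parametrisation is
\[
K^{ij}\coloneqq P\,[V_i,V_j],\qquad [V_i,V_j]\coloneqq\partial V_j\,V_i-\partial V_i\,V_j .
\]
\end{definition}

Note that $K^{ji}=-K^{ij}$. Under Assumption~\ref{ass:B} the adjoint drops out. Indeed, using $i$ and $j$ by an amount $\delta$ in the two possible orders leads to states that differ by $\delta^2(\mathcal V_i\gamma_j-\mathcal V_j\gamma_i)+o(\delta^2)$. Hence $\mathcal V_i\gamma_j=\mathcal V_j\gamma_i$ and $[V_i,V_j]=(0,0,\kappa_{ij})$. The coefficients do not depend on $y$, so the last entry of $P$ equals one. Therefore
\begin{equation}\label{eq:KB}
K^{ij}_u=\kappa_{ij}(r_u,X_u,\xi_u)\qquad\text{under Assumption~\ref{ass:B}.}
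\end{equation}

\begin{definition}
Let $\zeta,\zeta'$ be continuous non-decreasing functions on a compact interval. For $\delta>0$, let $N_\delta(\zeta,\zeta')$ be the largest $n$ for which there are $u_0<\dots<u_n$ such that, on $[u_{k-1},u_k]$, $\zeta$ increases by at least $\delta$ if $k$ is odd and $\zeta'$ increases by at least $\delta$ if $k$ is even. The \emph{number of alternations} is $N(\zeta,\zeta')\coloneqq\sup_{\delta>0}N_\delta(\zeta,\zeta')$.
\end{definition}

This number is invariant under reparametrisation. It changes by at most one if $\zeta$ and $\zeta'$ are exchanged, and it is additive over two adjacent intervals up to an error of at most one. It is infinite if both functions increase strictly on a common interval, as in the linear interpolation of a joint jump. Applied to a parametrisation, it counts the alternations inside jumps as well as those in real time.

\subsection{The main results}

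For $i\ne j$ and $\theta>0$ we put
\begin{equation}\label{eq:zeta}
\zeta^k\coloneqq\int_0^\cdot\ind_{\{K^{ij}\ge\theta\}}\,d\xi^k,\qquad N^{ij}(\theta)\coloneqq N(\zeta^i,\zeta^j).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:A}, \ref{ass:C} and~\ref{ass:D} hold. There is $C_*$, depending only on the data, such that in every equilibrium of \eqref{eq:mfg}, for all $i\neq j$ and $\theta>0$,
\[
\E[N^{ij}(\theta)]\le a\qquad\text{and}\qquad\E\Big[\exp\Big(\frac{N^{ij}(\theta)}{3a}\Big)\Big]\le2,\qquad\text{where } a\coloneqq1+\frac{C_*}\theta .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, every equilibrium of \eqref{eq:mfg} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, the measures $d\xi^i$ and $d\xi^j$ are mutually singular on $\{K^{ij}\ne0\}$.
\item Suppose also that Assumption~\ref{ass:B} holds and that $|\kappa_{ij}|\ge\theta>0$ for all $i\neq j$ whenever $\xi\in\R^l_+$ and $\|\xi\|\le R$. Then $[0,1]$ splits into $\mathsf n$ intervals on each of which at most one component of $\xi$ increases. The random number $\mathsf n$ has a finite exponential moment, and $\E[\mathsf n]\le C(1+1/\theta)$.
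\end{enumerate}
Under the conditions of (ii), in every equilibrium of the MFG with singular controls, the number of jumps that involve more than one component obeys the same bounds as $\mathsf n$.
\end{corollary}

To show that the rate is sharp we consider the following \emph{tracking game}. Let $l=2$, $\kappa\ge0$ and $\beta>-1$. There is no noise, and the only state variable is the tracking error $x=(x_1,x_2)\coloneqq\xi-t\one$, which we regard as a function of $(t,\xi)$. With $\bar x$ denoting its population mean,
\begin{equation}\label{eq:track}
f=-\tfrac12|x|^2-\beta\,x\cdot\bar x,\qquad c=\tfrac\kappa2(x_1+x_2)\,(1,-1),\qquad g=-(1+\beta)|x_1+x_2|^3 .
\end{equation}
The players are crowd-averse if $\beta>0$, and $\kappa_{12}\equiv\kappa$. Assumptions~\ref{ass:A}--\ref{ass:D} hold with $p=3$, uniformly in $\kappa\le1$. (Here and below, Assumption~\ref{ass:C} is met after subtracting a constant from $g$ and changing $g$ outside $\R^l_+$, neither of which affects the game.) If $\kappa=0$ and $\beta\ge0$, comparison with $x\equiv0$ shows that the only equilibrium control is $t\mapsto t\one$, for which $N=\infty$.

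\begin{theorem}\label{thm:track}
Fix $\beta\ge0$, and choose any equilibrium of the tracking game for each $\kappa>0$. Then the following holds as $\kappa\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item $\E\big|\kappa N(\xi^1,\xi^2)-\frac9{16}T\big|\to0$.
\item For each component of the real-time control, the number $N'$ of its jumps of size greater than $2\kappa$ satisfies $\liminf\kappa\,\E[N']\ge\frac9{32}T$.
\item The equilibrium reward is $\frac79\kappa^2T+O(\kappa^3)$.
\item If $\beta>0$, then $\int_0^T|\bar x_t|^2dt=O(\kappa^3)$, whereas $\liminf\kappa^{-2}\,\E\int_0^T|x_t|^2dt>0$. In particular, no equilibrium control is deterministic when $\kappa$ is small.
\end{enumerate}
For $-1<\beta\le0$ there are deterministic equilibria that satisfy (i) and (ii) with $T$ replaced by $(1+\beta)T$.
\end{theorem}

If $\sigma=0$, almost every equilibrium path is itself optimal. Under Assumption~\ref{ass:B}, Proposition~\ref{prop:count} below then bounds $N^{ij}(\theta)$ by $a$ path by path. Noise destroys this property.

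\begin{theorem}\label{thm:tail}
There are $q_0>0$ and a game that satisfies Assumptions~\ref{ass:A}--\ref{ass:D}, with $l=2$ and $\kappa_{12}\equiv\frac1{16}$, such that in every equilibrium $\P(N(\xi^1,\xi^2)\ge n)\ge q_0^n$ for all $n\ge1$.
\end{theorem}

\begin{remark}
Lipschitz continuity of $f$ would not suffice in Theorem~\ref{thm:main}. In \eqref{eq:track}, write $s=x_1+x_2$ and replace $f$ and $g$ by $-|x_1|-|x_2|$ and $-s^2-|s|^3$. Since
\[
c\,d\xi\ge-\tfrac\kappa2|s|(d\xi^1+d\xi^2)=-\kappa|s|\,dt-\tfrac\kappa4\,d(s|s|),
\]
all rewards are non-positive for $\kappa\le1$. Hence the control $t\one$ is optimal, and it has $N=\infty$.
\end{remark}

\section{Second variations of parametrisations}\label{sec:var}

We keep the setting of Section~\ref{sec:curv}. In this section constants depend only on the data and on $R$.

\subsection{An area formula}

The clock $A\coloneqq r+\|\xi\|$ is bounded by $T+R$. For a non-negative process $\rho$ we write $dH=O(\rho)$ if $dH=\alpha\,dA+\alpha'\,dM$ with progressively measurable integrands such that $|\alpha|+|\alpha'|\le C\rho$.

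\begin{lemma}\label{lem:gron}
If $H_0=0$ and $dH=O(|H|+\rho)$, then $\|H^*\|_{L^q}\le C_q\|\rho^*\|_{L^q}$ for all $q\in[1,\infty)$.
\end{lemma}

\begin{proof}
By stopping we may assume that $H$ is bounded. Let $m_k$ be the $L^q$-norm of the supremum of $|H|$ up to $\inf\{u:A_u\ge kh\}\wedge1$. The Burkholder--Davis--Gundy inequality gives
\[
m_k\le m_{k-1}+C_q(h+\sqrt h)(m_k+\|\rho^*\|_{L^q}).
\]
Choose $h$ with $C_q(h+\sqrt h)\le\frac12$ and iterate $\lceil(T+R)/h\rceil$ times.
\end{proof}

We call $\eta$ a \emph{two-sided variation} if $\eta^k=\int_0^\cdot\alpha^k\,d\xi^k$ for progressively measurable processes $|\alpha^k|\le1$. Both $\xi+\eta$ and $\xi-\eta$ are then admissible and bounded by $2R$. The point of the next result is that its error term involves only the supremum of $\eta$, and not its total variation.

\begin{proposition}\label{prop:area}
For every two-sided variation $\eta$,
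\[
\Big|J(\xi+\eta)+J(\xi-\eta)-2J(\xi)-\sum_{i<j}\E\int_0^1K^{ij}\,(\eta^id\eta^j-\eta^jd\eta^i)\Big|\le C\,\E[(\eta^*)^2].
\]
\end{proposition}

\begin{proof}
Let $Z^\pm$ correspond to $\xi\pm\eta$, and put $D^\pm\coloneqq Z^\pm-Z$ and $\rho\coloneqq|\eta|+|D^+|+|D^-|$. Coefficients without arguments are evaluated at $(r,Z)$. By (D1) and It\^o's formula, the processes $V_k$ and $\partial V_k$ are bounded and have differentials $O(1)$.

\textbf{Step 1. \emph{First differences.}} By the Lipschitz bounds, $dD^\pm=\pm\sum_kV_k\,d\eta^k+O(|D^\pm|)$. We remove the first term by Goh's substitution $H^\pm\coloneqq D^\pm\mp\sum_kV_k\eta^k$. As $\eta$ is continuous and of finite variation,
\[
dH^\pm=O(|D^\pm|+|\eta|)=O(|H^\pm|+|\eta|).
\]
Lemma~\ref{lem:gron} now yields
\begin{equation}\label{eq:first}
\E[(\rho^*)^2]\le C\,\E[(\eta^*)^2],\qquad|H^\pm|\le C\rho,\qquad dH^\pm=O(\rho).
\end{equation}

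\textbf{Step 2. \emph{Second differences.}} Put $S\coloneqq D^++D^-$. Taylor's formula and $|d\eta^k|\le d\xi^k$ give
\[
dS=d\Lambda\,S+\sum_j\partial V_j\,(D^+-D^-)\,d\eta^j+O(\rho^2),\qquad D^+-D^-=2\sum_iV_i\eta^i+H^+-H^- .
\]
Define
\[
Q\coloneqq\sum_{i,j}\partial V_j\,V_i\,\eta^i\eta^j+\sum_j\partial V_j\,(H^+-H^-)\,\eta^j .
\]
Then $|Q|\le C\rho^2$. By \eqref{eq:first} and the product rule,
\[
dQ=\sum_{i,j}\partial V_j\,V_i\,(\eta^id\eta^j+\eta^jd\eta^i)+\sum_j\partial V_j\,(H^+-H^-)\,d\eta^j+O(\rho^2).
\]
Subtracting, and using $d\Lambda\,Q=O(\rho^2)$, we find
\[
d(S-Q)=d\Lambda\,(S-Q)+d\Gamma+O(\rho^2),\qquad d\Gamma\coloneqq\sum_{i<j}[V_i,V_j]\,(\eta^id\eta^j-\eta^jd\eta^i).
\]
The process $S^0\coloneqq\Phi\int_0^\cdot\Phi^{-1}d\Gamma$ solves $dS^0=d\Lambda\,S^0+d\Gamma$. Lemma~\ref{lem:gron} with $q=1$, applied to $S-Q-S^0$, shows that $\E|S_1-S^0_1|\le C\,\E[(\rho^*)^2]$.

\textbf{Step 3. \emph{The reward.}} We have $|G(Z_1^+)+G(Z_1^-)-2G(Z_1)-\partial G(Z_1)S_1|\le C\rho_1^2$, and $\partial G(Z_1)$ is bounded. The second difference of $J$ therefore equals $\E[\partial G(Z_1)S_1^0]$ up to an error of at most $C\,\E[(\rho^*)^2]$. Since $\Gamma$ is adapted, continuous and of bounded total variation, optional projection gives $\E[\partial G(Z_1)S^0_1]=\E\int_0^1P\,d\Gamma$. We conclude by \eqref{eq:first}.
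\end{proof}

\subsection{Counting alternations}

We prove a slightly stronger statement than Theorem~\ref{thm:main}, which also limits the alternations of size $\delta$ of nearly optimal controls. Theorem~\ref{thm:main} follows from it and Lemma~\ref{lem:fuel} by letting $\delta\downarrow0$.

\begin{proposition}\label{prop:count}
There is $C_*$ such that the following holds with $a=1+C_*/\theta$ and $\zeta$ as in \eqref{eq:zeta}. If the parametrisation is $\varepsilon$-optimal given $\mu$, then
\[
\E[N_\delta(\zeta^i,\zeta^j)]\le a+\frac{4\varepsilon}{\theta\delta^2}\qquad\text{for all }\delta>0 .
\]
If $\varepsilon=0$, then moreover $\E[\exp(N_\delta(\zeta^i,\zeta^j)/(3a))]\le2$.
\end{proposition}

\begin{proof}
Let $k_m=i$ for odd $m$ and $k_m=j$ for even $m$. Define stopping times by $\tau_0\coloneqq0$ and
\[
\tau_m\coloneqq\inf\{u\in[\tau_{m-1},1]:\zeta^{k_m}_u-\zeta^{k_m}_{\tau_{m-1}}=\delta\},\qquad\inf\emptyset\coloneqq\infty .
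\]
By induction, $\tau_m\le u_m$ for any sequence as in the definition of $N_\delta\coloneqq N_\delta(\zeta^i,\zeta^j)$. Hence $N_\delta=\max\{m:\tau_m\le1\}\le R/\delta$.

Let $\omega_1,\omega_2,\dots$ be the periodic sequence $e_i,e_j,-e_i,-e_j,e_i,\dots$. For a fixed $n\ge0$ we consider the two-sided variation
\[
d\eta\coloneqq\sum_{m>n}\ind_{(\tau_{m-1},\tau_m]}\,\omega_m\,d\zeta^{k_m}.
\]
It vanishes up to $\tau_n$. Afterwards it runs counterclockwise around a square of side $\delta$ in the $(i,j)$-plane with one corner at the origin. Thus $(\eta^*)^2\le2\delta^2\ind_{\{N_\delta\ge n\}}$. The measure $\eta^id\eta^j-\eta^jd\eta^i$ is non-negative and carried by $\{K^{ij}\ge\theta\}$. The four sides of a lap have masses $0,\delta^2,\delta^2,0$, so the total mass is at least $\frac12\delta^2(N_\delta-n-1)^+$. As $J(\xi\pm\eta)\le J(\xi)+\varepsilon$, Proposition~\ref{prop:area} gives
\[
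\tfrac12\theta\delta^2\,\E[(N_\delta-n-1)^+]\le2C\delta^2\,\P(N_\delta\ge n)+2\varepsilon .
\]
With $C_*\coloneqq4C$ and $d_n\coloneqq\E[(N_\delta-n)^+]$ it follows that
\[
d_n\le a\,\P(N_\delta\ge n)+\frac{4\varepsilon}{\theta\delta^2}.
\]
The case $n=0$ is the first claim.

Now let $\varepsilon=0$. Since $\P(N_\delta\ge n)=d_{n-1}-d_n$ for $n\ge1$, we obtain $d_n\le a\,(a/(1+a))^n$. As in the classical energy inequalities for increasing processes, such a bound yields an exponential moment. For integers $N\ge0$ and $z>1$,
\[
z^N=1+(z-1)N+(z-1)^2\sum_{n\ge1}z^{n-1}(N-n)^+ .
\]
Summing the geometric series gives $\E[z^{N_\delta}]\le(1-a(z-1))^{-1}$ whenever $a(z-1)<1$. It remains to take $z=1+1/(2a)\ge e^{1/(3a)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\zeta^1,\dots,\zeta^l$ be continuous non-decreasing functions on $[0,1]$ with
\[
n_0\coloneqq1+\tfrac12\sum_{i\neq j}N(\zeta^i,\zeta^j)<\infty .
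\]
We claim that $[0,1]$ splits into at most $n_0$ intervals on each of which at most one of them increases. Put $u_0=0$, and let $u_k$ be the largest $u\le1$ such that at most one function increases on $[u_{k-1},u]$. If $u_k<1$, some function does increase on $[u_{k-1},u_k]$. Otherwise two of the functions would increase on every right neighbourhood of $u_k$, and by continuity they would alternate infinitely often. By maximality, consecutive intervals belong to different functions. If the ordered pair $(i,j)$ occurs $m$ times among consecutive intervals, then $N(\zeta^i,\zeta^j)\ge2m$. This proves the claim.

For (i), apply the claim to the pair in \eqref{eq:zeta} for $\theta=1,\frac12,\frac13,\dots$, and then exchange $i$ and $j$.

In (ii), each $\kappa_{ij}$ is continuous and non-zero on a connected set, and so has constant sign. If this sign is positive, then $N(\xi^i,\xi^j)=N^{ij}(\theta)$ by \eqref{eq:KB}. The claim gives $\mathsf n\le l^2+\sum_{\kappa_{ij}>0}N^{ij}(\theta)$, and we conclude by Theorem~\ref{thm:main} and H\"older's inequality.

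Finally, a jump that involves two components contains some $u_k$ in the interior of its parameter interval. The last statement thus follows from Theorem~\ref{thm:DH}.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{The optimal cycle}

We turn to the tracking game and measure time, control and tracking error in units of $\kappa$. The horizon becomes $T_\kappa\coloneqq T/\kappa$. We denote the rescaled error by $z=(x,y)$, its equilibrium mean by $\bar z$, and put $s\coloneqq x+y$. A \emph{path} is a continuous curve $(t,z)$ along which $t$ and $\xi=z+t\one$ are non-decreasing. We parametrise paths by $u=t+\xi^1+\xi^2=3t+s$, which makes them uniformly Lipschitz. The reward of a path from $(0,0)$ up to time $T_\kappa$ is $-\kappa^3$ times the cost
\begin{equation}\label{eq:cost}
\int\big(\tfrac12|z|^2+\beta z\cdot\bar z\big)\,dt+\tfrac12\int s\,d(x-y)+(1+\beta)|s_{\rm end}|^3 .
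\end{equation}

\emph{The cycle} is the periodic path that runs counterclockwise around the following pentagon. The last column lists the function $\Psi_1\coloneqq y-\int x\,dt$, normalised to vanish at the first vertex.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|c|l}
\text{edge}&\text{endpoints}&\text{control}&\text{duration}&\Psi_1\\\hline
\text{right}&(\frac53,-\frac53)\to(\frac53,1)&\xi^2\text{ jumps by }\frac83&0&y+\frac53\\
\text{top}&(\frac53,1)\to(\frac79,1)&d\xi=e_2\,dt&\frac89&\frac12x^2+\frac{23}{18}\\
\text{diagonal}&(\frac79,1)\to(-1,-\frac79)&d\xi=0&\frac{16}9&\frac12(1+x)^2\\
\text{left}&(-1,-\frac79)\to(-1,-\frac53)&d\xi=e_1\,dt&\frac89&0\\
\text{bottom}&(-1,-\frac53)\to(\frac53,-\frac53)&\xi^1\text{ jumps by }\frac83&0&0
\end{array}
\]
The period is $\frac{32}9$. The reflection $(x,y)\mapsto(-y,-x)$, combined with time reversal, maps paths to paths and exchanges the two controls. It preserves the cycle and the integrals $\int|z|^2dt$ and $\int s\,d(x-y)$, and it turns $\Psi_1$ into $\Psi_2\coloneqq-x-\int y\,dt$. We refer to it as \emph{the symmetry}.

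Along the cycle, $\Psi_1$ is minimal exactly on the left and bottom edges, and $\Psi_2$ exactly on the right and top edges. Both functions are periodic, so $\int z\,dt=0$ over a period.

We prove optimality of the cycle by a calibration, that is, by a critical subsolution in the sense of weak KAM theory \cite{FS}. Its construction is given in Appendix~\ref{app:cal}.

\begin{lemma}\label{lem:cal}
There is a locally Lipschitz function $h:\R^2\to\R$ with $\big|h-\frac14s|s|\big|\le\frac12$ such that the \emph{defect}
\[
\D\coloneqq\int\big(\tfrac12|z|^2+\tfrac79\big)\,dt+\tfrac12\int s\,d(x-y)+h(z_{\rm end})-h(z_{\rm start})
\]
is non-negative for every compact piece of a path and vanishes on every piece of the cycle. Conversely, a path defined for all $t\in\R$, with $z$ bounded and with zero defect on every piece, is a time shift of the cycle.
\end{lemma}

Since $\frac12s\,d(x-y)+\frac14d(s|s|)\ge-|s|\,dt$, every piece also satisfies
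\begin{equation}\label{eq:coer}
\D\ge\int\big(\tfrac12|z|^2+\tfrac79-|s|\big)\,dt-1 .
\end{equation}

\subsection{Equilibria of the tracking game}

Fix $\beta\ge0$ and an equilibrium. Every deterministic path is admissible, so almost every equilibrium path minimises \eqref{eq:cost}. We call such paths \emph{minimisers}. In this subsection constants may depend on $\beta$, but not on $\kappa$ or on the equilibrium. We first bound the total defect.

\begin{lemma}\label{lem:energy}
The defect of the whole path satisfies $\E[\D]+\beta\int_0^{T_\kappa}|\bar z|^2dt\le C$, and the expected cost is $-\frac79T_\kappa+O(1)$.
\end{lemma}

\begin{proof}
The cost \eqref{eq:cost} equals
\[
-\tfrac79T_\kappa+\D+\beta\int z\cdot\bar z\,dt+(1+\beta)|s_{\rm end}|^3-h(z_{\rm end})+h(0).
\]
The expected equilibrium cost is therefore at least $-\frac79T_\kappa+\E[\D]+\beta\|\bar z\|_{L^2}^2-C$.

Consider a player who stays idle until $z=(-\frac53,-\frac53)$ and holds this position for a time uniformly distributed on $[0,\frac{32}9]$. She then jumps to $(\frac53,-\frac53)$ and follows the cycle. Her error and her defect are bounded, and her mean error vanishes for $t>\frac53+\frac{32}9$. Her expected cost is thus at most $-\frac79T_\kappa+C+C\beta\|\bar z\|_{L^2}$. Comparing the two bounds proves both claims.
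\end{proof}

A small defect does not rule out additional alternations of small size. These are excluded by local optimality conditions.

\begin{lemma}\label{lem:local}
Along a minimiser, define $\Psi_1\coloneqq y-\int(x+\beta\bar x)\,dt$ and $\Psi_2\coloneqq-x-\int(y+\beta\bar y)\,dt$.
\begin{enumerate}[label=(\roman*)]
\item The support of $d\xi^k$ consists of global minimum points of $\Psi_k$.
\item On every piece of duration less than one, $N(\xi^1,\xi^2)\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The form $\frac12s\,d(x-y)-y\,dx$ is exact. If a variation $\eta$ vanishes at both ends of the path, integration by parts shows that replacing $\xi$ by $\xi+\eta$ changes the cost by
\[
\int\Psi_1\,d\eta^1+\int\Psi_2\,d\eta^2+\tfrac12\int|\eta|^2dt+\int\eta^2\,d\eta^1 .
\]
If (i) failed, moving a small amount of the mass of $d\xi^k$ close to a minimum point of $\Psi_k$ would lower the cost. If $N\ge4$ on a piece of duration $\tau$, there is a two-sided variation, vanishing outside this piece, that runs once counterclockwise around a square $[0,\delta]^2$. The changes of cost for $\eta$ and $-\eta$ add up to at most $2\delta^2\tau-2\delta^2$. Hence $\tau\ge1$.
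\end{proof}

The \emph{window} $[t_0,t_1]$ is the piece of a path between the first parameters at which $t=t_0$ and $t=t_1$.

\begin{lemma}\label{lem:window}
There is $C_0$ such that for every $H\ge1$ there is an integer $n>H$ with the following property. Suppose that $[t_0-n,t_0+n]\subseteq[0,T_\kappa]$, and that on this window the defect of a minimiser and $\beta\int|\bar z|^2dt$ are both at most $1/n$. Then, on the window $[t_0,t_0+H]$, we have $|N(\xi^1,\xi^2)-\frac9{16}H|\le C_0$, and each component makes at least $\frac9{32}H-C_0$ jumps of size greater than $2$.
\end{lemma}

\begin{proof}
Take any sequence of minimisers, possibly from different equilibria, that satisfy the hypothesis with $n\to\infty$, and shift time so that $t_0=0$. It suffices to prove the conclusion, with a constant $C_0$ independent of $H$ and of the sequence, for all large $n$ in a subsequence.

\textbf{Step 1. \emph{Convergence to the cycle.}} By \eqref{eq:coer}, the integral of $|z|^2$ over each unit time interval in $[-n,n]$ is bounded by an absolute constant. Since $z+t\one$ is non-decreasing, it follows that $|z|\le C$ for $|t|\le n-1$. A subsequence of the paths therefore converges locally uniformly in $u$. The defect is continuous under uniform convergence of uniformly Lipschitz curves, so the limit is a shift of the cycle by Lemma~\ref{lem:cal}. If $\beta>0$, the monotone functions $\bar z+t\one$ converge to $t\one$ locally in $L^2$, hence locally uniformly. In all cases $\beta\bar z\to0$ locally uniformly. Up to additive constants, $\Psi_1$ and $\Psi_2$ thus converge locally uniformly to their counterparts on the cycle.

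\textbf{Step 2. \emph{Alternations.}} Cut the parameter axis into periods at the points where the limit passes the midpoint of the diagonal edge. We name parameter intervals after the edges traversed by the limit. By Lemma~\ref{lem:local}(i), the supports of $d\xi^1$ accumulate only on the left and bottom edges, and those of $d\xi^2$ only on the right and top edges. Within one period these two sets meet only at the corner $(\frac53,-\frac53)$.

For large $n$, the component $\xi^1$ increases in the middle of the bottom edge, $\xi^2$ increases in the middle of the right edge, and the two edges together take less than one unit of time. If an increase of $\xi^2$ preceded an increase of $\xi^1$ near the corner, we would have $N\ge4$ on these edges, contrary to Lemma~\ref{lem:local}(ii). Each fixed period thus consists, for large $n$, of one block of $\xi^1$ followed by one block of $\xi^2$.

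\textbf{Step 3. \emph{Jumps.}} Take a compact interval in the interior of the bottom edge on which the limit of $\xi^1$ increases by more than $2$. For large $n$, the component $\xi^2$ is constant there, and $d\Psi_1=-(1+x+\beta\bar x)\,dt$ with $1+x+\beta\bar x>0$. Since $\Psi_1$ is constant on the support of $d\xi^1$, no time elapses between the first and the last point of this support in the interval. Hence $\xi^1$ makes a jump greater than $2$. The same holds for $\xi^2$ by the symmetry.

As $u=3t+s$ and $|z|\le C$, the window $[0,H]$ contains at least $\frac9{32}H-C$ full periods and is covered by at most $\frac9{32}H+C$ periods. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Fix $H\ge1$ and cut the path into consecutive windows of duration $H$ and a shorter final piece. Call a piece \emph{bad} if it is the final one or if it fails the hypothesis of Lemma~\ref{lem:window}. The defect is additive and non-negative, and the enlarged windows $[t_0-n,t_0+n]$ have bounded overlap. The number of bad pieces is therefore at most $C_H(1+\D+\beta\int|\bar z|^2dt)$. By Lemma~\ref{lem:energy}, its expectation is bounded uniformly in $\kappa$. By Lemma~\ref{lem:local}(ii), each bad piece carries at most $CH$ alternations. Summing over all pieces gives
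\[
\E\big|N(\xi^1,\xi^2)-\tfrac9{16}T_\kappa\big|\le\frac{CT_\kappa}H+C_H,\qquad\E[N']\ge\tfrac9{32}T_\kappa-\frac{CT_\kappa}H-C_H .
\]
We multiply by $\kappa$, let $\kappa\downarrow0$ and then $H\to\infty$. This proves (i) and (ii).

Statement (iii) and the first bound in (iv) are Lemma~\ref{lem:energy} in the original units. By \eqref{eq:coer} we have $\E\int|s|\,dt\ge\frac79T_\kappa-C$, and the second bound in (iv) follows from the Cauchy--Schwarz inequality.

Finally, let $-1<\beta\le0$ and return to the original units and notation. Let $x$ be a minimiser in the game without interaction and with curvature $\kappa/(1+\beta)$; it exists by Theorem~\ref{thm:DH}. Let $F$ be the cost functional of that game. In the game \eqref{eq:track}, the cost of a path $x'$ against the population mean $x$ is
\[
(1+\beta)F(x')-\frac\beta2\int_0^T|x'-x|^2dt+\frac\beta2\int_0^T|x|^2dt .
\]
This is minimal at $x'=x$, so $x$ is a deterministic equilibrium. It is also an equilibrium of the game without interaction, to which (i) and (ii) apply with $\kappa/(1+\beta)$ in place of $\kappa$.
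\end{proof}

The coexistence of lumpy individual behaviour with a much smoother aggregate in (iv) recalls the model of Caplin and Spulber \cite{CS}, whose agents are spread uniformly over an adjustment cycle. There the cycle is motivated by a fixed cost of adjustment.

\subsection{A game with a geometric tail}

In our second example the player follows a target that asks for the two components in turn, on ever smaller scales, whenever a Brownian motion is close to zero shortly before the terminal time.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\textbf{Step 1. \emph{The game.}} Let $T=1$ and let $\lambda\in(0,\frac12)$ be a small number, to be fixed below. For $n\ge1$, let $k_n=1$ if $n$ is odd and $k_n=2$ otherwise. Put $t_n\coloneqq1-\lambda^{2n}$ and
\[
I_n\coloneqq[1-2\lambda^{2n},t_n],\qquad B_n\coloneqq I_n\times[-\lambda^n,\lambda^n],\qquad Q_n\coloneqq[1-2\lambda^{2n},1]\times[-\lambda^n,\lambda^n].
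\]
Let $B_n'$ be the open box with the same centre as $B_n$ and half its side lengths. For $k=1,2$, choose a smooth function $\pi_k(t,w)\ge0$ that equals one for $|w|\ge2$ and whose zero set is the closure of $\bigcup_{k_n=k}B_n'$. By compactness there are $p_n\in(0,1]$ such that, for both $k$,
\begin{equation}\label{eq:price}
\pi_k\ge p_n\quad\text{on }([0,1]\times\R)\setminus\Big(Q_{n+1}\cup\bigcup_{k_m=k}B_m\Big).
\end{equation}
Let $\varphi_n\ge0$ be smooth, positive exactly on $B'_n$, and of $C^n$-norm at most $h_n\coloneqq2^{-n-2}p_n$. Put $b_k\coloneqq\sum_{k_n=k}\varphi_n$.

The state $(W,X^1,X^2)$ starts at zero and is uncontrolled, with $dX^k=b_k(t,W)\,dt$. Thus $0\le X^1+X^2\le\frac14$. Let $\chi$ be smooth and compactly supported with $\chi(x)=x$ on $[0,1]$, and write $\eta^k\coloneqq\xi^k-\chi(X^k)$. With $\kappa\coloneqq\frac1{16}$ we define
\[
c=(\pi_1+\kappa\eta^2,\ \pi_2),\qquad f=\kappa\,\eta^2\,b_1,\qquad g=-|\eta|^2-\big((\|\xi\|-1)^+\big)^3 .
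\]
Assumptions~\ref{ass:A}--\ref{ass:D} hold and $\kappa_{12}\equiv\kappa$. There is no interaction, so the equilibria are the optimal parametrisations. With $\Pi\coloneqq\sum_k\int\pi_k\,d\xi^k$, every parametrisation satisfies
\begin{equation}\label{eq:tailcost}
-J\ge\E\Big[\Pi+\kappa\int_0^1\eta^2\,d\eta^1+|\eta_1|^2\Big].
\end{equation}
The control $\xi=(X^1,X^2)$ has $J=0$.

\textbf{Step 2. \emph{Pathwise estimates.}} Fix a parametrisation. Let $\zeta^k$ be the part of $\xi^k$ spent while $(r,W_r)\notin\bigcup_{k_m=k}B_m$, and put $\psi^n\coloneqq\int_0^\cdot\ind_{B_n}(r,W_r)\,d\eta^{k_n}$. Then $\eta^k=\zeta^k+\sum_{k_n=k}\psi^n$. We write
\[
v_n\coloneqq\psi^n_1,\qquad\bar v\coloneqq\sum_n|v_n|,\qquad\bar\zeta\coloneqq\zeta^1_1+\zeta^2_1 .
\]
The process $\psi^n$ moves only while $r\in I_n$, and its negative variation is at most $h_n$. Hence $v_n\ge-h_n$, and both $|\psi^n|$ and $|v_n-\psi^n|$ are bounded by $|v_n|+h_n\ind_{\{r\in I_n\}}$. By \eqref{eq:price}, the mass of $d\zeta^1+d\zeta^2$ outside $Q_{n+1}$ is at most $\Pi/p_n$. This includes the mass spent while $r\in I_n$. Note that $\sum_nh_n/p_n=\frac14$.

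We expand $\int\eta^2\,d\eta^1$ bilinearly. For $m\neq n$ we have $|\int\psi^md\psi^n|\le|v_mv_n|$, because $I_m$ and $I_n$ are disjoint. Moreover, $\int\zeta^2\,d\psi^n=\int(v_n-\psi^n)\,d\zeta^2$. It follows that
\begin{equation}\label{eq:tailarea}
\Big|\int_0^1\eta^2\,d\eta^1\Big|\le(\bar v+\bar\zeta)^2+\tfrac14\Pi .
\end{equation}

Let $E_n$ be the event that $(t,W_t)$ visits $Q_n$, and put $\tilde v\coloneqq\sum_n|v_n|\ind_{E_{n+1}}$. Off $E_{n+1}$ we have $\bar\zeta\le\Pi/p_n$. Therefore
\[
2\sum_nv_n^-\,\bar\zeta\le\tfrac12\Pi+2\tilde v\bar\zeta\le\tfrac12\Pi+4\tilde v^2+\tfrac14\bar\zeta^{\,2}.
\]
Expanding the square now gives
\begin{equation}\label{eq:tailterm}
|\eta_1|^2\ge\tfrac14\bar\zeta^{\,2}+\sum_nv_n^2-2\sum_{n<m}|v_nv_m|-4\tilde v^2-\tfrac12\Pi .
\end{equation}

\textbf{Step 3. \emph{Almost orthogonality.}} After a visit to $Q_m$, the event $\{|W_1|\le3\lambda^m\}$ has conditional probability at least $\frac12$, by Chebyshev's inequality. Bounding the Gaussian density, we get
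\[
\P(E_m\mid\mathcal F_{t_n})\le2\,\P(|W_1|\le3\lambda^m\mid\mathcal F_{t_n})\le5\lambda^{m-n},\qquad m>n .
\]
The variable $v_n$ is $\mathcal F_{t_n}$-measurable, and $v_m=0$ off $E_m$. Hence
\[
\E|v_nv_m|\le(5\lambda^{m-n})^{1/2}\|v_n\|_{L^2}\|v_m\|_{L^2},\qquad\E[v_n^2\ind_{E_{n+1}}]\le5\lambda\,\E[v_n^2].
\]
The sum $\sum_n\E[v_n^2]$ is finite, as $\bar v\le\|\xi_1\|+1$. Both $\sum_{n<m}\E|v_nv_m|$ and $\E[\tilde v^2]$ are at most $C\sqrt\lambda$ times this sum, with an absolute constant $C$. We can therefore fix $\lambda$ so small that \eqref{eq:tailterm} yields
\[
\E[|\eta_1|^2]\ge\tfrac14\E[\bar\zeta^{\,2}+\bar v^2]-\tfrac12\E[\Pi]\ge\tfrac18\E[(\bar v+\bar\zeta)^2]-\tfrac12\E[\Pi].
\]
Together with \eqref{eq:tailcost} and \eqref{eq:tailarea}, this gives $-J\ge\frac1{16}\E[(\bar v+\bar\zeta)^2]$.

\textbf{Step 4. \emph{The tail.}} The optimal reward is thus zero, and in every equilibrium $v_n=0$ a.s.\ for all $n$. So $\xi^{k_n}$ increases during $I_n$ whenever $(t,W_t)$ visits $B_n'$. With $s_m$ denoting the midpoint of $I_m$,
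\[
\P(N(\xi^1,\xi^2)\ge n)\ge\P\big(|W_{s_m}|<\tfrac12\lambda^m\text{ for }m=1,\dots,n\big).
\]
By the Markov property and Brownian scaling, the right-hand side is at least $q_0^n$ for some $q_0>0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The dependence of jump costs on the order of execution complicates the existence theory of MFGs with multi-dimensional singular controls. Under Assumption~\ref{ass:D}, the same dependence simplifies the equilibria. Where the curvature is at least $\theta>0$, two components are used one at a time and alternate finitely often. The mean number of alternations is $O(1/\theta)$ for small $\theta$ and its tail is exponential, and neither estimate can be improved in general.

We leave two questions open. First, our bound gives no information on the set where the curvature vanishes, where simultaneous use of several components can be optimal. Second, the constant $9/16$ was derived without noise. It would be interesting to know the growth rate of the number of alternations as $\kappa\downarrow0$ when the tracking error carries non-degenerate noise.

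\appendix

\section{Proof of Lemma~\ref{lem:fuel}}\label{app:fuel}

Consider an equilibrium and put $\bar m\coloneqq\E\|\xi_1\|$, so that $\langle\mu_t\rangle\le\bar m$ for all $t$. For $a\ge1\vee(\bar m/2)$, let $\xi'$ be the control $\xi$ stopped when $\|\xi\|$ reaches $a$. Let $X'$ be the corresponding state, constructed as in Section~\ref{sec:curv}. Put $\Delta\coloneqq(\|\xi_1\|-a)^+$ and $D\coloneqq(X-X',\xi-\xi')$.

We apply It\^o's formula to $(\varepsilon+|D|^2)^{1/2}$. This function has gradient bounded by one and Hessian bounded by $(\varepsilon+|D|^2)^{-1/2}$. Since $b,\sigma$ are Lipschitz, all $dr$-terms are bounded by $C|D|$. Since $\gamma$ is bounded and $D$ vanishes until $\|\xi\|$ reaches $a$, the control terms contribute at most $C\Delta$. The stochastic integral is a martingale because $D^*\in L^2$. Stopping at $r_t^{-1}$ and letting $\varepsilon\downarrow0$ gives
\[
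\E|D_{r_t^{-1}}|\le C\int_0^t\E|D_{r_s^{-1}}|\,ds+C\,\E[\Delta].
\]
By Gronwall's lemma, $\E|D_{r^{-1}_t}|\le C\,\E[\Delta]$ for all $t\le T$.

To compare the rewards, we first change $\xi$ to $\xi'$ along a segment with $X$ fixed, and then $X$ to $X'$ with $\xi'$ fixed. By (D2) and optimality,
\[
0\le J(\xi)-J(\xi')\le\E\int_a^{a+\Delta}\big(C(1+\bar m+v)-v^{p-1}/L\big)\,dv\le\E\int_a^{a+\Delta}\big(4Cv-v^{p-1}/L\big)\,dv ,
\]
where $C$ depends only on the data. Choose $R\ge1$ with $R^{p-2}>4CL$, and take $a=R\vee(\bar m/2)$. The integrand is then negative, so $\Delta=0$ a.s. In particular $\bar m\le R\vee(\bar m/2)$. This forces $\bar m\le R$, and hence $a=R$. \qed

\section{Proof of Lemma~\ref{lem:cal}}\label{app:cal}

\textbf{Step 1. \emph{Construction.}} For $z=(x,y)$ define
\begin{gather*}
q(z)\coloneqq\tfrac12|z-\one|^2-\tfrac29,\qquad q_-(z)\coloneqq\tfrac12(x-1)^2+\tfrac12\big((1-y)^+\big)^2-\tfrac29,\\
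I(z,\tau)\coloneqq-\int_0^\tau q_-(z+v\one)\,dv,\qquad U(z)\coloneqq\max_{\tau\ge0}I(z,\tau),\qquad\mathcal O\coloneqq\{U>0\}.
\end{gather*}
The function $U$ is locally Lipschitz and non-decreasing in $y$, and $0\le U\le\int_\R(\frac29-\frac12v^2)^+dv=\frac{16}{81}$. Outside $\mathcal O$ we have $q\ge q_-\ge0$. We set
\[
h(x,y)\coloneqq\tfrac14s|s|+U(x,y)-U(-y,-x).
\]
Since $h(-y,-x)=-h(x,y)$, the defect is invariant under the symmetry.

With $\alpha\coloneqq x+\tau-1$ and $\omega\coloneqq1-y-\tau$,
\begin{equation}\label{eq:I}
I(z,\tau)=\tfrac29\tau-\tfrac16\big[\alpha^3-(x-1)^3\big]-\tfrac16\big[((1-y)^+)^3-(\omega^+)^3\big].
\end{equation}
For $z\in\mathcal O$ the maximiser $\tau>0$ is unique. It is the larger zero of the strictly convex function $v\mapsto q_-(z+v\one)$, so
\begin{equation}\label{eq:root}
\alpha^2+(\omega^+)^2=\tfrac49 .
\end{equation}
Thus $U$ is $C^1$ on $\mathcal O$, with
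\[
U_x=\tfrac12(x-1)^2-\tfrac12\alpha^2,\qquad U_y=\int_0^\tau(1-y-v)^+dv,\qquad U_x+U_y=q_- .
\]
In particular, on $\mathcal O$ we have $U_y\ge0$, with strict inequality exactly when $y<1$. By \eqref{eq:root}, $x<\frac53$ on $\mathcal O$. By \eqref{eq:I} and \eqref{eq:root}, $0<U\le\frac{16}{81}-\frac16[(1-y)^3-\frac8{27}]$ there, which implies $y>-\frac14$. Consequently
\begin{equation}\label{eq:pos}
s+U_x\ge\tfrac12x^2+y+\tfrac5{18}>0\qquad\text{on }\mathcal O .
\end{equation}

\textbf{Step 2. \emph{The position of $\mathcal O$.}} Let $z=(x,-x)$ belong to the closure of $\mathcal O$. By continuity there is $\tau\ge0$ that satisfies \eqref{eq:root} and $U(z)=I(z,\tau)$. By \eqref{eq:I},
\[
0\le U(z)\le\tfrac29\tau-\tfrac16\alpha^3+\tfrac16(\omega^+)^3-\tfrac13-x^2 .
\]
If $\omega>0$, put $v\coloneqq\tau-1$. Then $\alpha=x+v$, $\omega=x-v$ and $x^2+v^2=\frac29$. The right-hand side equals $-\frac13+v^2+\frac23v^3<0$, which is impossible. Hence $\omega\le0$, $\alpha=\pm\frac23$ and $\tau=1+\alpha-x$, and the right-hand side equals $\pm\frac8{81}-\frac8{81}-(x+\frac19)^2$. It follows that $z=z_*\coloneqq(-\frac19,\frac19)$ and $U(z)=0$. By monotonicity in $y$,
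\begin{equation}\label{eq:O}
\mathcal O\subseteq\{s>0\},\qquad\overline{\mathcal O}\cap\{s=0\}\subseteq\{z_*\}.
\end{equation}
Note that $z_*$ is the midpoint of the diagonal edge.

Let $\mathcal E$ be the arc of the cycle from $(\frac53,1)$ to $z_*$, without its endpoints. On $\mathcal E$ we have $-\frac19<x<\frac53$, and
\[
U(z)\ge I(z,\tfrac53-x)=\tfrac16(\tfrac53-x)^2(x+\tfrac13)-\tfrac16\big((\tfrac79-x)^+\big)^3>0,
\]
because $\frac53-x>2(\frac79-x)^+$ and $4(x+\frac13)>(\frac79-x)^+$. Thus $\mathcal E\subseteq\mathcal O$.

\textbf{Step 3. \emph{The defect.}} The derivative of a Lipschitz function of $u$ vanishes almost everywhere on its zero set. Using this fact, \eqref{eq:O} and $dz=d\xi-\one\,dt$, we find that almost everywhere on $\{s\ge0\}$
\begin{equation}\label{eq:density}
d\D=\begin{cases}
\frac12\big((y-1)^+\big)^2dt+(s+U_x)\,d\xi^1+U_y\,d\xi^2&\text{if }z\in\mathcal O,\\[2pt]
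q\,dt+s\,d\xi^1&\text{if }z\notin\mathcal O .
\end{cases}
\end{equation}
All coefficients are non-negative. The expression vanishes on the right edge, which lies outside $\mathcal O$, and on $\mathcal E$. The symmetry covers the half-plane $\{s\le0\}$, and the first assertion follows.

\textbf{Step 4. \emph{Rigidity.}} Consider a path as in the second assertion, and a maximal open parameter interval $\mathcal J$ on which $s>0$. By \eqref{eq:pos} and \eqref{eq:density}, $d\xi^1=0$ on $\mathcal J$, so $dx=-dt$ there. As $z$ is bounded, so is $\mathcal J$. Moreover, time elapses on $\mathcal J$ only in $\mathcal O\cap\{y\le1\}$ or on the circle $\{q=0\}$, which does not meet $\{s=0\}$.

Since $s$ decreases only when time elapses, time elapses arbitrarily close to the right end of $\mathcal J$. By \eqref{eq:O}, the path leaves $\mathcal J$ at $z_*$. Near $z_*$ we have $q_->0$, and so $dU(z)=-q_-\ind_{\mathcal O}\,dt\le0$. As $U(z)$ is positive at points arbitrarily close to the right end of $\mathcal J$, it is positive on a whole left neighbourhood of this end.

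Let $\mathcal J'\subseteq\mathcal J$ be the largest open interval with the same right end on which $z\in\mathcal O$. On $\mathcal J'$, time elapses only when $y\le1$, and $\xi^2$ increases only when $y\ge1$. Since $y$ ends at $\frac19$, it never exceeds one on $\mathcal J'$, and $d\xi=0$ once $y<1$. The path therefore traverses a final portion of $\mathcal E$. As $U$ vanishes at the left end of $\mathcal J'$, this portion starts at $(\frac53,1)$.

On the preceding part of $\mathcal J$ we have $x\ge\frac53$, so time can elapse only at the point $(\frac53,1)$. Because $dx=-dt$, no time elapses at all, and this part is the right edge. Thus on $\mathcal J$ the path is the half of the cycle from $(\frac53,-\frac53)$ to $z_*$.

By the symmetry, every excursion into $\{s<0\}$ is the other half of the cycle. All excursions have the same length in $u$, so they do not accumulate. On an interval where $s=0$ we have $q>0$, hence $dt=0$ and $du=3\,dt+ds=0$. The excursions are therefore adjacent, and matching their endpoints shows that the path is the cycle. \qed

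\end{document}
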